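# The Generalized Conditional Gradient Method when only the Sum is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized conditional gradient method treats a sum $F+\Phi$ by repeatedly minimizing $\Phi$ plus a linear functional. We determine its speed when the sum is convex although the smooth part $F$ need not be. We work in a Hilbert space and assume that $F'$ is Lipschitz continuous and that $\Phi$ is convex and lower semi-continuous with bounded domain.

With exact line-search, the worst-case error in the functional after $n$ steps is of order $n^{-1/3}$, compared with $n^{-1}$ for convex $F$. A restarted and corrected variant attains the order $n^{-1/2}\log n$. In infinite dimensions, no deterministic method which solves $n$ such subproblems and otherwise only evaluates $F$, $F'$ and $\Phi$ can guarantee an order better than $n^{-1/2}$. This remains true if $F$ is convex up to a quadratic term of rank one.

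## 1 Introduction

The theory of conditional gradient methods has two branches. If the smooth part of the objective is convex, one obtains rates for the values of the functional. If it is not, one obtains rates for a measure of stationarity. Bredies, Lorenz and Maass [3] drew attention to a situation between the two. They recover iterative shrinkage from the generalized conditional gradient method for $F+\Phi$ by subtracting $\frac\lambda2\|u\|^2$ from $F$ and adding it to $\Phi$. This can destroy the convexity of $F$ without changing the sum, and they point out that their convergence theorem covers strictly convex sums with non-convex $F$.

We ask whether convexity of the sum also suffices for the usual rate $1/n$. We have not found this question in the literature. It has no counterpart for the classical method, where $\Phi$ is an indicator functional and convexity of the sum just means convexity of $F$ on the admissible set.

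The answer is negative, and we prove three results which quantify the loss. Assume that $F'$ is $L$-Lipschitz on a Hilbert space, that $\Phi$ is proper, convex and lower semi-continuous with a domain of diameter at most $D$, and that $F+\Phi$ is convex. Let $n$ count the subproblems $\min_v\langle c,v\rangle+\Phi(v)$.

1. The method of [3] with exact line-search has worst-case error of order exactly $LD^2n^{-1/3}$, already in the plane (Theorem 1).
2. A corrected method has error $O(LD^2n^{-1/2}\log n)$ (Theorem 2).
3. In infinite dimensions, every deterministic method based on these subproblems and on evaluations of $F$, $F'$ and $\Phi$ has worst-case error at least $LD^2/(40\sqrt n)$ for $n\ge4$ (Theorem 3).

Up to logarithmic factors, the deterministic cost of accuracy $\varepsilon$ therefore rises from $\varepsilon^{-1}$ for convex $F$ to $\varepsilon^{-2}$ for convex sums, while the line-search method needs $\varepsilon^{-3}$.

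Section 2 describes the two methods and earlier work. Their rates are derived in Section 3, and the lower bound is proved in Section 4. An estimate for the subgradient method is deferred to the appendix.

## 2 Conditional Gradient Methods for Convex Sums

Let $H$ be a real Hilbert space. We consider

$$\min_{u\in H}\ J(u),\qquad J=F+\Phi,$$

under the following standing assumption.

**Condition 1.** *There are $L,D>0$ such that:*

1. *$F:H\to\mathbf R$ is differentiable and $F'$ is $L$-Lipschitz,*
2. *$\Phi:H\to\,]-\infty,\infty]$ is proper, convex and lower semi-continuous, and $\operatorname{dom}\Phi$ has diameter at most $D$,*
3. *$J$ is convex.*

Then $J$ has a minimizer $u^*$, and we write $r(u)=J(u)-J(u^*)$. Likewise, for every $c\in H$ the *linearized problem*

$$\min_{v\in H}\ \langle c,v\rangle+\Phi(v)\tag{1}$$

has a solution. We denote any such solution by $V(c)$.

Replacing $F$ and $\Phi$ by $a\alpha^2F(\cdot/\alpha)$ and $a\alpha^2\Phi(\cdot/\alpha)$ multiplies $L$ by $a$, $D$ by $\alpha$ and all errors by $a\alpha^2$. It is thus enough to construct examples for one pair $(L,D)$.

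### 2.1 The Method with Line-Search

The method of [3] extends that of Frank and Wolfe [7]; an earlier version is due to Mine and Fukushima [17]. It reads as follows.

1. Pick $u_0\in\operatorname{dom}\Phi$.
2. Given $u_n$, compute $v_n=V(F'(u_n))$.
3. Let $s_n$ minimize $J(u_n+s(v_n-u_n))$ over $s\in[0,1]$.
4. Continue with $u_{n+1}=u_n+s_n(v_n-u_n)$.

Its progress is governed by the gap functional

$$\Psi(u)=\max_{v\in H}\ \langle F'(u),u-v\rangle+\Phi(u)-\Phi(v).$$

For convex $F$ one has $r\le\Psi$, and this gives $r(u_n)=O(1/n)$ for various step size rules [2, 12, 19]. The order $1/n$ is optimal among methods which return convex combinations of solutions of (1), see [10, 14] and the recent account in [22].

For general $F$, the smallest gap among the first $n$ iterates is $O(n^{-1/2})$ [8, 11, 13]. Stationarity rates for differences of convex functions are given in [16], and piecewise star-convex objectives on a constraint set are treated in [5]. Under Condition 1, the gap bound combined with Lemma 1 below gives only $r(u_n)=O(n^{-1/4})$.

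**Example 1.** Let $(F_0,\Phi_0)$ satisfy Condition 1 with convex $F_0$. For an orthogonal projection $P$ and $\lambda>0$, put

$$F(u)=F_0(u)-\tfrac\lambda2\|Pu\|^2,\qquad\Phi(u)=\Phi_0(u)+\tfrac\lambda2\|Pu\|^2 .$$

This pair satisfies Condition 1 as well, with $L+\lambda$ in place of $L$. The choice $P=0$ gives the usual method. The choice $P=I$ is the splitting of [3], for which Step 2 is a shrinkage step. Other projections shrink only some of the components, and the slow examples of Section 3.2 have this form.

### 2.2 A Corrected Method

Our second method approximates the shrinkage step

$$\min_{v\in H}\ \langle F'(z),v\rangle+\tfrac\lambda2\|v-z\|^2+\Phi(v)\tag{2}$$

by conditional gradient steps with successively halved step sizes, and then corrects the result. Fix an integer $T\ge1$ and set

$$\lambda=2L,\qquad M=7+\lceil3\log_2T\rceil,\qquad N=48MT .$$

1. Pick $z_0\in\operatorname{dom}\Phi$. Carry out Steps 2 and 3 for $i=0,\dots,T-1$.
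2. Start from $u=z_0$. For $j=1,\dots,M$, perform a *stage* of $N$ steps
$$v=V\big(F'(z_i)+\lambda(u-z_i)\big),\qquad u\leftarrow u+2^{-j}N^{-1/2}(v-u).$$
3. Let $\bar u_i$ and $\bar v_i$ be the means of the $N$ points $u$ (before the update) and $v$ of the last stage. Set
$$z_{i+1}=\bar u_i-\lambda^{-1}\big(F'(\bar v_i)-F'(z_i)\big).$$
4. Return $\hat u=\frac1T\sum_i\bar v_i$.

The building blocks are known. Solving (2) by conditional gradient steps is the idea of sliding [15]. Step 3 is an inexact form of Tseng's correction [21], in the spirit of [20]. Step 2 is a subgradient method for a dual problem [2] with geometrically decreasing steps [9]; see [4] for the related task of finding nearly stationary points of convex functions.

The combination is dictated by Lemma 1 below. For a final accuracy $\varepsilon$ we shall need a subgradient inequality for $\Phi$ with error $O(\varepsilon^2)$, whereas a residual $O(\sqrt\varepsilon)$ in (2) is sufficient. Halving the steps meets the first requirement at only logarithmic extra cost.

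## 3 Convergence Analysis

Condition 1 is assumed throughout this section.

### 3.1 A Basic Estimate

If $F$ is convex, adding $F'(v)$ to an approximate subgradient of $\Phi$ gives an equally good approximate subgradient of $J$. If only the sum is convex, the error $\delta$ can grow to the order $\sqrt\delta$.

**Lemma 1.** *Let $v\in\operatorname{dom}\Phi$, $\xi\in H$ and $\delta\ge0$ satisfy*

$$\Phi(w)\ge\Phi(v)+\langle\xi,w-v\rangle-\delta\qquad\text{for all }w\in H.\tag{3}$$

*Then, for every $t\in\,]0,1]$,*

$$r(v)\le\langle\xi+F'(v),v-u^*\rangle+\frac\delta t+\frac{tLD^2}2 .$$

*In particular, for $u\in\operatorname{dom}\Phi$ and $t\in[0,1]$,*

$$\Psi(u)\ge t\,r(u)-\tfrac12t^2LD^2.\tag{4}$$

*Proof.* Put $w=v+t(u^*-v)$. The convexity of $J$, inequality (3) and the Lipschitz continuity of $F'$ give

$$-t\,r(v)\ge J(w)-J(v)\ge t\langle\xi+F'(v),u^*-v\rangle-\delta-\tfrac12t^2LD^2 .$$

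This is the first claim. For the second, note that (3) holds with $v=u$, $\xi=-F'(u)$ and $\delta=\Psi(u)$. □

### 3.2 The Rate with Line-Search

We first describe a family of problems on which the line-search is forced to take short steps. Let $\varphi:\mathbf R\to\mathbf R$ be convex with $1$-Lipschitz derivative, and let $\varphi(0)=0$ and $0<\varphi'\le\frac12$ on $]0,1]$. On $\mathbf R^2$ define

$$F(x,y)=\varphi(x)-\frac{x^2}2+\frac{y^2}2,\qquad\Phi(x,y)=\frac{x^2}2+I_{[0,1]\times[-1,1]}(x,y),\tag{5}$$

where $I$ denotes the indicator functional. Condition 1 holds with $L=1$ and $D^2=5$. On the rectangle we have $r(x,y)=\varphi(x)+y^2/2$.

**Lemma 2.** *Apply the method of Section 2.1 to (5), starting at $(1,\varphi'(1)^2)$. Write $u_k=(x_k,y_k)$, $g_k=\varphi'(x_k)$ and $g_{-1}=g_0$. If $g_i\le x_i$ for all $i\le k$, then*

$$x_{k+1}=x_k-s_kg_k\qquad\text{and}\qquad s_k\le2g_{k-1}^2 .$$

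*Proof.* We show inductively that also $x_k>0$, $g_k\le g_{k-1}$ and $0<|y_k|\le g_{k-1}^2$. These properties hold for $k=0$.

If they hold at step $k$, the linearized problem has the unique solution $v_k=(x_k-g_k,-\operatorname{sgn}y_k)$. The line-search minimizes

$$\varphi(x_k-sg_k)+\tfrac12\big(s(1+|y_k|)-|y_k|\big)^2 .$$

The derivative of this function is negative at $s=0$ and positive at $s=1$. Hence it vanishes at $s_k\in\,]0,1[$. It follows that $0<x_{k+1}<x_k$, $0<g_{k+1}\le g_k$ and

$$|y_{k+1}|=s_k(1+|y_k|)-|y_k|=\frac{g_kg_{k+1}}{1+|y_k|}\in\,]0,g_k^2].$$

In particular, $s_k\le|y_k|+g_k^2\le2g_{k-1}^2$. □

**Theorem 1.** *Consider the generalized conditional gradient method with exact line-search.*

1. *Under Condition 1, $r(u_n)\le\frac32LD^2n^{-1/3}$ for all $n\ge1$.*
2. *For every $n\ge2$ there are a starting point and a problem in $\mathbf R^2$ with quadratic $F$, satisfying Condition 1, such that $r(u_n)\ge\frac1{16}LD^2n^{-1/3}$.*
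3. *For every $\gamma>\frac13$ there are a starting point and a problem in $\mathbf R^2$ with strictly convex $J$, satisfying Condition 1, such that $\inf_{n\ge1}n^\gamma r(u_n)>0$.*

*Proof.* 1. The convexity of $\Phi$ and the Lipschitz continuity of $F'$ give, for all $s\in[0,1]$,

$$r(u_{n+1})\le r(u_n)-s\Psi(u_n)+\tfrac12s^2L\|v_n-u_n\|^2.\tag{6}$$

Let $h_n=r(u_n)/(LD^2)$. By (4),

$$h_{n+1}\le h_n-s\big(th_n-\tfrac12t^2\big)+\tfrac12s^2\qquad\text{for all }s,t\in[0,1].$$

The choice $s=t=1$ shows $h_n\le1$ for $n\ge1$. For such $n$ we may then take $t=h_n$ and $s=h_n^2/2$, which gives $h_{n+1}\le h_n-h_n^4/8$. As long as the errors are positive, this implies $h_{n+1}^{-3}\ge h_n^{-3}+\frac38$. Thus $h_n^{-3}\ge3n/8$, and the claim follows.

2. In (5), take $\varphi(x)=\varepsilon x$ with $\varepsilon=(4n)^{-1/3}\le\frac12$. Lemma 2 shows inductively that $x_k\ge1-2k\varepsilon^3\ge\frac12\ge\varepsilon$ for $k\le n$. Hence $r(u_n)\ge\varepsilon/2\ge\frac5{16}n^{-1/3}$.

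3. For $q\ge3$, take $\varphi(x)=x^q/(q(q-1))$ on $[0,1]$ and continue it by its tangents. Then $\varphi'(x)\le x/2$ on $[0,1]$. So Lemma 2 applies for all $k$, and $x_{k+1}\ge x_k/2$.

This gives $g_{k-1}\le2^{q-1}g_k$, and therefore $x_k-x_{k+1}\le Cx_k^{\alpha+1}$ with $\alpha=3q-4$ and a constant $C=C(q)$. Consequently,

$$x_{k+1}^{-\alpha}-x_k^{-\alpha}\le\alpha x_{k+1}^{-\alpha-1}(x_k-x_{k+1})\le\alpha2^{\alpha+1}C .$$

Summation yields $r(u_n)\ge\varphi(x_n)\ge c\,n^{-q/(3q-4)}$ for some $c>0$. The exponent $q/(3q-4)$ is at most $\gamma$ when $q$ is large. □

**Remark 1.** Part 1 uses $D$ only as a bound for $\|v_n-u_n\|$ and $\|u^*-u_n\|$. Under the coercivity assumptions of [3] such a bound exists, see the proof of Lemma 5 there. The rate then extends to unbounded domains.

**Remark 2.** The loss does not occur for the full shift $P=I$ in Example 1. If $\Phi$ is $\lambda$-strongly convex, then $\Psi(u_n)\ge\frac\lambda2\|v_n-u_n\|^2$. By (6), each step decreases $J$ by a fixed multiple of $\Psi(u_n)$, and (4) gives $r(u_n)=O(1/n)$. The same holds for concave $F$, where the step $s=1$ decreases $J$ by at least $\Psi(u_n)$; compare [6].

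**Remark 3.** Prescribed step sizes can be much worse than the line-search. Suppose that $S=s_0+\dots+s_{n-1}\ge1$, and take $\varphi(x)=x/(2S)$ in (5). Starting from $x_0=1$ we get $x_n=\frac12$, so $r(u_n)\ge1/(4S)$. The customary rule $s_k=2/(k+2)$ therefore has worst-case error at least of order $1/\log n$.

### 3.3 The Rate of the Corrected Method

We begin with a single pass through Step 2 and drop the index $i$. Put

$$\xi(u)=-F'(z)-\lambda(u-z).$$

**Lemma 3.** *The means $\bar u$ and $\bar v$ satisfy*

$$\|\bar u-\bar v\|^2\le\frac{3D^2}{4T},$$

*and (3) holds with $v=\bar v$, $\xi=\xi(\bar u)$ and $\delta=LD^2/(2T^2)$.*

*Proof.* Since $\operatorname{dom}\Phi$ is bounded, the conjugate $\Phi^*$ is finite and Lipschitz continuous. Hence

$$\Theta(u)=\lambda^{-1}\Phi^*(\xi(u))+\tfrac12\|u\|^2$$

is convex and continuous. The point $v=V(-\xi(u))$ satisfies $\xi(u)\in\partial\Phi(v)$, that is, $v\in\partial\Phi^*(\xi(u))$. It follows that $u-v\in\partial\Theta(u)$. All points $u$ and $v$ in Step 2 lie in $\operatorname{dom}\Phi$. So Step 2 is a subgradient method for $\Theta$ whose subgradients have norm at most $D$.

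The solution $p$ of (2) satisfies $\xi(p)\in\partial\Phi(p)$. Thus $0\in\partial\Theta(p)$ and $\|z_0-p\|\le D$. We apply Lemma 7 of the appendix to the successive stages, with $R=2^{-j}D$ in stage $j$.

By its first part, the last stage starts within $2^{1-M}D$ of a point at which $\Theta$ has a subgradient of squared norm at most $4(M-1)D^2/N$. Its second part and the Cauchy–Schwarz inequality now give

$$\|\bar u-\bar v\|\le\big(4\sqrt{M-1}+2+\sqrt5\big)\frac D{\sqrt N}\le6D\sqrt{\frac MN}.$$

Since $N=48MT$, this is the first claim.

Now let $u_k,v_k$ be the points of the last stage. Average the inequalities $\Phi(w)\ge\Phi(v_k)+\langle\xi(u_k),w-v_k\rangle$ and use the convexity of $\Phi$. As $u\mapsto\xi(u)$ is affine, we obtain (3) with the error

$$\frac1N\sum_k\langle\xi(u_k)-\xi(\bar u),v_k-\bar v\rangle\le\lambda D\max_k\|u_k-\bar u\|\le2LD^2\,2^{-M}\sqrt N .$$

We have $M\le8T$, hence $\sqrt N\le20T$, and also $2^M\ge128T^3$. The error is therefore at most $LD^2/(2T^2)$. □

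**Theorem 2.** *Under Condition 1, the corrected method uses $2T$ evaluations of $F'$ and $n=48M^2T^2$ linearized problems, and its result satisfies*

$$r(\hat u)\le\frac{3LD^2}T .$$

*In particular, $r(\hat u)\le CLD^2n^{-1/2}\log n$ with an absolute constant $C$.*

*Proof.* By Step 3 we have $\xi(\bar u_i)+F'(\bar v_i)=2L(z_i-z_{i+1})$. Lemma 3 and Lemma 1 with $t=1/T$ give

$$r(\bar v_i)\le2L\langle z_i-z_{i+1},\bar v_i-u^*\rangle+\frac{LD^2}T .$$

Expanding the squares shows that

$$2\langle z_i-z_{i+1},\bar v_i-u^*\rangle=\|z_i-u^*\|^2-\|z_{i+1}-u^*\|^2+\|z_{i+1}-\bar v_i\|^2-\|z_i-\bar v_i\|^2 .$$

Step 3 also yields $\|z_{i+1}-\bar v_i\|\le\|\bar u_i-\bar v_i\|+\frac12\|z_i-\bar v_i\|$. Using $(a+b/2)^2\le\frac43a^2+b^2$ and Lemma 3, we find

$$\|z_{i+1}-\bar v_i\|^2-\|z_i-\bar v_i\|^2\le\frac{D^2}T .$$

Altogether,

$$r(\bar v_i)\le L\big(\|z_i-u^*\|^2-\|z_{i+1}-u^*\|^2\big)+\frac{2LD^2}T .$$

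Averaging over $i$ and using the convexity of $J$ proves the bound. The last assertion follows from $1/T=\sqrt{48}\,M/\sqrt n$ and $M=O(\log n)$. □

## 4 A Lower Bound for Deterministic Methods

In this section we show that the exponent $\frac12$ cannot be improved. The proof hides the coordinates of a fixed problem by the technique of Nemirovski and Yudin [18]. The main task is to find a problem in which both $\Phi$ and $J$ are convex, each linearized problem uncovers only one coordinate, and the last coordinate is still worth $n^{-1/2}$.

### 4.1 A Hard Problem

Fix $n\ge4$ and write $u=(y,x)\in\mathbf R^n\times\mathbf R$. Let $t^+=\max\{t,0\}$ and set

$$\rho=\frac1{\sqrt{2n}},\qquad\beta=\frac1{8n^2},\qquad b_i=\frac1{2n}+(n+1-i)\beta,\qquad\mu(y)=\sum_{i=1}^ny_i^+ .$$

We abbreviate $\tau=\rho x$, so that $x^2/2=n\tau^2$. Define

$$U=\{(y,x):\ \mu(y)\le1,\ \ y_i\ge-\rho\text{ for all }i,\ \ 0\le x\le1\},$$

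$$G(y,\tau)=\frac1{4n}\big(\mu(y)+2n\tau\big)^2+\frac12\sum_i\big((y_i-y_i^++\tau)^+\big)^2,$$

and

$$\begin{aligned}F(u)&=\frac12\sum_i(y_i^+)^2-\frac{x^2}2,\\ \Phi(u)&=G(y,\tau)-\tau-\sum_ib_iy_i+\frac\beta2\|u\|^2+I_U(u).\end{aligned}\tag{7}$$

**Lemma 4.** *The pair (7) satisfies Condition 1 with $L=1$ and $D^2=\frac{11}2$. Both $\Phi$ and $J$ are strictly convex, and on $U$ we have*

$$J(u)=\frac12\sum_i\big((y_i+\tau)^+\big)^2-\tau+\frac{\mu(y)^2}{4n}-\sum_ib_iy_i+\frac\beta2\|u\|^2.\tag{8}$$

*Proof.* Clearly $F'$ is $1$-Lipschitz, and $U$ is convex and compact. For two points of $U$, the positive parts of their $y$-components differ in norm by at most $\sqrt2$, and the negative parts by at most $\rho\sqrt n=1/\sqrt2$. The squared diameter is thus at most $\frac92+1$.

For $\tau\ge0$ and every real $t$,

$$\tfrac12\big((t+\tau)^+\big)^2=\tfrac12(t^+)^2+\tau t^++\tfrac12\big((t-t^++\tau)^+\big)^2 .$$

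Summing this identity over $t=y_i$ and expanding the first square in $G$ gives (8). Every term of (8) is convex, and the last one is strictly convex.

It remains to show that $G$ is convex for $\tau\ge0$. The function

$$\tilde G(y,\tau,p)=\frac1{4n}\Big(\sum_ip_i+2n\tau\Big)^2+\frac12\sum_i\big((y_i-p_i+\tau)^+\big)^2$$

is jointly convex. On the convex set where $\tau\ge0$ and $p_i\ge y_i^+$ for all $i$, it satisfies

$$\frac{\partial\tilde G}{\partial p_i}=\frac1{2n}\sum_lp_l+\tau-(y_i-p_i+\tau)^+\ge0 .$$

Hence $G(y,\tau)$ is the minimum of $\tilde G(y,\tau,p)$ over $p\ge y^+$. As a partial minimum of a convex function over a convex set, $G$ is convex. □

If the first two terms of (8) are minimized over all real $\tau$, they give the Moreau envelope of $\max_iy_i$, the classical hard function of non-smooth optimization. The next lemma shows that the linearized problems uncover one coordinate at a time, just as subgradients of that function do.

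**Lemma 5.** *Let $0\le k<n$, and let $c\in\mathbf R^{n+1}$ vanish outside the first $k$ coordinates. Then the unique solution of (1) vanishes outside the first $k+1$ coordinates. In particular, it has $x=0$.*

*Proof.* Let $u=(y,x)\in U$ and put

$$\kappa=1-\sum_{i\le k}y_i^+\in[0,1],\qquad u'=(y_1,\dots,y_k,\kappa,0,\dots,0)\in U .$$

Since $\langle c,u'\rangle=\langle c,u\rangle$ and the solution is unique, it suffices to prove $\Phi(u')\le\Phi(u)$.

Write $a=1-\mu(y)\ge0$ and $d=\sum_{i>k+1}y_i^+$, so that $\kappa=y_{k+1}^++a+d$. We estimate three contributions to $\Phi(u)-\Phi(u')$.

First, the value of $G$ at $u'$ is $1/(4n)$. The inequality $w^2-1\ge2(w-1)$ gives

$$G(y,\tau)-\tau-\frac1{4n}\ge\frac{\mu(y)+2n\tau-1}{2n}-\tau=-\frac a{2n}.$$

Second, $b_i\le b_{k+1}-\beta$ for $i>k+1$, and so

$$b_{k+1}\kappa-\sum_{i>k}b_iy_i\ge b_{k+1}a+\beta d .$$

Third, $0\le y_{k+1}^+\le\kappa\le1$ implies

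$$\frac\beta2\big(\|u\|^2-\|u'\|^2\big)\ge\frac\beta2\big((y_{k+1}^+)^2-\kappa^2\big)\ge-\beta(a+d).$$

Adding the three estimates, we obtain

$$\Phi(u)-\Phi(u')\ge\Big(b_{k+1}-\frac1{2n}-\beta\Big)a\ge0 .\qquad\square$$

**Lemma 6.** *Every point $u=(y,0)$ satisfies $r(u)\ge0.14/\sqrt n$.*

*Proof.* We may assume $u\in U$. Recall that $0<b_i\le5/(8n)$, and note that $\sum_i(y_i^+)^2\ge\mu(y)^2/n$. By (8),

$$J(y,0)\ge\frac1n\Big(\frac34\mu(y)^2-\frac58\mu(y)\Big)\ge-\frac{25}{192n}.$$

On the other hand, at the point $(-\rho,\dots,-\rho,1)\in U$ the value of $J$ is

$$-\rho+\rho\sum_ib_i+\frac\beta2(n\rho^2+1)\le-\frac38\rho+\frac3{32n^2}.$$

Hence, for $n\ge4$,

$$r(u)\ge\frac38\rho-\frac1{4n}\ge\Big(\frac3{8\sqrt2}-\frac18\Big)\frac1{\sqrt n}\ge\frac{0.14}{\sqrt n}.\qquad\square$$

### 4.2 Application to Arbitrary Deterministic Methods

A *deterministic method with $n$ linearized problems* is given $L$, $D$ and the starting point $0\in\operatorname{dom}\Phi$. It may make two kinds of requests.

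- **(A)** It names a finite-dimensional subspace and learns the restrictions of $F$, $F'$ and $\Phi$ to this subspace.
- **(B)** It names a vector $c\in H$ and learns a solution of (1).

It makes at most $n$ requests of type (B). The number of requests of type (A) is bounded by a constant, which may be arbitrarily large. Each request, and the final output $\hat u\in H$, is a function of the previous answers.

Requests of type (A) allow exact line-searches and exact minimization over the span of all known points. Both methods of Section 2 belong to this class.

**Theorem 3.** *Let $H$ be infinite-dimensional, $L,D>0$ and $n\ge4$. For every deterministic method with $n$ linearized problems there is a pair $(F,\Phi)$ satisfying Condition 1 on which*

$$r(\hat u)\ge\frac{LD^2}{40\sqrt n}.$$

*The pair can be chosen such that $F+\frac L2\langle e,\cdot\rangle^2$ is convex for a unit vector $e$, both $\Phi$ and $J$ are strictly convex, and the sub-level sets of $\Phi$ are compact.*

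*Proof.* By scaling, assume $L=1$ and $D^2=\frac{11}2$. Given orthonormal vectors $e_1,\dots,e_{n+1}$, put $y_i=\langle u,e_i\rangle$ and $x=\langle u,e_{n+1}\rangle$. Define $F$ on $H$ by (7). Define $\Phi$ by (7) on the span of these vectors and as $\infty$ elsewhere. By Lemma 4, this pair has all the structural properties stated, with $e=e_{n+1}$.

We choose the vectors while the method runs. Each one is taken orthogonal to its predecessors and to all vectors and subspaces named by the method so far. This is possible because $H$ is infinite-dimensional. After $k$ requests of type (B), exactly $e_1,\dots,e_k$ will have been fixed.

Consider a request of type (A) at that time. The named subspace will be orthogonal to $e_{k+1},\dots,e_{n+1}$. For $u$ in this subspace, $F(u)$ and $F'(u)=\sum_{i\le k}y_i^+e_i$ are determined by $e_1,\dots,e_k$. So is $\Phi(u)$, which is infinite unless $u$ lies in their span. We can therefore answer without fixing a new vector.

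At the next request $c$ of type (B), we fix $e_{k+1}$. Then $c$ will be orthogonal to $e_{k+1},\dots,e_{n+1}$. By Lemma 5, the unique solution of (1) is a combination of $e_1,\dots,e_{k+1}$, and its coefficients depend only on $\langle c,e_1\rangle,\dots,\langle c,e_k\rangle$. So this answer is determined as well.

When the method stops, $e_{n+1}$ has not been fixed. We choose all remaining vectors by the same rule, and also orthogonal to $\hat u$. Every answer given is correct for the resulting pair, so the method returns $\hat u$ on this pair. Since $\hat u$ has $x=0$, Lemma 6 gives

$$r(\hat u)\ge\frac{0.14}{\sqrt n}\ge\frac{11}{80\sqrt n}=\frac{LD^2}{40\sqrt n}.\qquad\square$$

**Remark 4.** An arbitrarily small concave term already changes the exponent. For $0<m\le1$, replace $x^2/2$ by $mx^2/2$ in $F$ and take $\rho=\sqrt{m/(2n)}$. The subtracted term is still $n\tau^2$, so Lemmas 4 and 5 are unchanged. The proof of Lemma 6 gives $r\ge0.14\sqrt{m/n}$ as soon as $n\ge4/m$.

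## 5 Summary

We have studied sums $F+\Phi$ which are convex, where $F$ has a Lipschitz derivative and $\Phi$ is convex and lower semi-continuous with bounded domain. For such problems, the generalized conditional gradient method with exact line-search converges at the sharp worst-case rate $n^{-1/3}$. Restarting with halved steps and adding a correction improves this to $n^{-1/2}\log n$. In infinite dimensions, no deterministic method with the same information improves on $n^{-1/2}$. Thus the rate $1/n$ depends on how the convexity is distributed between the two summands.

A factor $\log n$ remains between Theorems 2 and 3. The lower bound does not cover randomized methods, and it uses a piecewise quadratic $F$. We do not know whether the exponent $\frac12$ can be improved by randomization, or when $F$ is quadratic.

## A Appendix

### A.1 One Stage of the Subgradient Method

We prove the estimate used in Lemma 3. The function $E_k$ below is a discrete version of the one behind the regularizing effect of gradient flows, see [1, Chapter 4].

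**Lemma 7.** *Let $\Theta:H\to\mathbf R$ be convex and continuous, and let $s>0$. For $k=0,\dots,N-1$, let*

$$u_{k+1}=u_k-sd_k,\qquad d_k\in\partial\Theta(u_k),\qquad\|d_k\|\le D .$$

*Put $R=s\sqrt ND$. Assume that $g\in\partial\Theta(p)$ and $\|u_0-p\|\le2R$. Then:*

1. *There are $p'\in H$ and $g'\in\partial\Theta(p')$ with $\|u_N-p'\|\le R$ and $\|g'\|^2\le\|g\|^2+4D^2/N$.*
2. *$\big\|\frac1N\sum_kd_k\big\|\le2\|g\|+(2+\sqrt5)D/\sqrt N$.*

*Proof.* 1. We compare with the proximal point sequence

$$p_0=u_0,\qquad p_{k+1}=p_k-sg_{k+1},\qquad g_{k+1}\in\partial\Theta(p_{k+1}).$$

Let $a_k=u_k-p_k$, so that $a_{k+1}=a_k-s(d_k-g_{k+1})$. The monotonicity of $\partial\Theta$ gives $\langle d_k-g_{k+1},a_k+sg_{k+1}\rangle\ge0$. Hence

$$\|a_{k+1}\|^2\le\|a_k\|^2+s^2\big(\|d_k\|^2-\|g_{k+1}\|^2\big),$$

and therefore $\|u_N-p_N\|\le R$.

Monotonicity also gives $\|g_{k+1}\|\le\|g_k\|$ for $k\ge1$. The subgradient inequality at $p_{k+1}$ yields

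$$\Theta(p_{k+1})-\Theta(p_k)\le-s\|g_{k+1}\|^2,$$

$$\|p_{k+1}-p\|^2-\|p_k-p\|^2\le-2s\big(\Theta(p_{k+1})-\Theta(p)\big)-s^2\|g_{k+1}\|^2 .$$

Define, with $g_0=0$,

$$E_k=(ks)^2\|g_k\|^2+2ks\big(\Theta(p_k)-\Theta(p)\big)+\|p_k-p\|^2 .$$

The two inequalities imply $E_{k+1}-E_k\le(ks)^2(\|g_{k+1}\|^2-\|g_k\|^2)\le0$. Since $\Theta(p_N)-\Theta(p)\ge\langle g,p_N-p\rangle$, completing the square gives

$$(Ns)^2\big(\|g_N\|^2-\|g\|^2\big)\le E_N\le E_0\le4R^2 .$$

As $R/(Ns)=D/\sqrt N$, we can take $p'=p_N$ and $g'=g_N$.

2. By monotonicity,

$$\|u_{k+1}-p\|^2\le\|u_k-p\|^2+2s\|g\|\,\|u_k-p\|+s^2D^2 .$$

Thus $X=\max_{k\le N}\|u_k-p\|$ satisfies $X^2\le5R^2+2Ns\|g\|X$, and so $X\le2Ns\|g\|+\sqrt5R$. The mean of the $d_k$ equals $(u_0-u_N)/(Ns)$. Its norm is at most $(2R+X)/(Ns)$, which gives the claim. □
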